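\documentclass{amsart}

\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\CP}{\mathcal{CP}_n}
\newcommand{\COP}{\mathcal{COP}_n}
\newcommand{\Kp}{\mathcal{K}_p}
\DeclareMathOperator{\tr}{trace}

\begin{document}

\title[Convergence for CP-matrix approximation]
{An Elementary Convergence Proof for the CP-matrix Approximation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 90C22, 90C26, 15B48}


\begin{abstract}
A matrix is completely positive (CP) if it is a sum of matrices $vv^T$ with
$v$ entrywise nonnegative. Fan and Zhou gave a semidefinite algorithm for
finding a nearest CP matrix under linear constraints, and derived its
asymptotic convergence from Putinar's Positivstellensatz and conic duality.
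We prove their theorem using neither. One variance computation shows that
every matrix $X$ in the $k$-th relaxation of the $n\times n$ CP cone is a CP
matrix plus a positive semidefinite matrix of trace at most
$\frac{n-1}{k-1}\tr X$. The theorem then follows by finite-dimensional
compactness. Its assumption on the dual problem is not needed.
\end{abstract}

\keywords{completely positive matrices, CP-matrix approximation,
moment relaxations, rounding, semidefinite algorithm}

\maketitle

\section{Introduction}

Let $\Sn$ be the space of real symmetric matrices of order $n$, with inner
product $A\bullet B=\tr(AB)$. A matrix $A\in\Sn$ is called completely positive
(CP) when it can be written as
\begin{equation}\label{cpd}
A=v_1v_1^T+\cdots+v_rv_r^T,\qquad v_1,\ldots,v_r\in\R^n_+ .
\end{equation}
Such matrices form a convex cone $\CP$. Its dual is the copositive cone
$\COP$, which consists of the $S\in\Sn$ with $v^TSv\ge0$ for all $v\in\R^n_+$.
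Membership in $\CP$ is NP-hard to decide \cite{DG}, so in computations the cone
is usually replaced by a sequence of tractable relaxations.

In \cite{FZ}, Fan and Zhou studied the CP-matrix approximation problem
\begin{equation}\label{cpa}
\begin{array}{rl}
\displaystyle\min_X & \|X-C\|_p\\
\mbox{s.t.} & A_i\bullet X=b_i,\ i=1,\ldots,m_e,\\
& A_i\bullet X\ge b_i,\ i=m_e+1,\ldots,m,\\
& X\in\CP,
\end{array}
\end{equation}
with data $C,A_i\in\Sn$, $b_i\in\R$ and $p\in\{1,2,\infty,F\}$. Their algorithm
replaces $\CP$ by moment relaxations $\Upsilon_k\supseteq\CP$ of increasing
order $k$. Their main theorem \cite[Theorem 4.2]{FZ} assumes that \eqref{cpa}
is feasible and that its dual is strictly feasible. It states that for large
$k$ the relaxed problems have minimizers and strictly feasible duals, and that
these minimizers are bounded and accumulate only at solutions of \eqref{cpa}.

The difficulty is to show that a limit of matrices $X^k\in\Upsilon_k$ is CP.
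Fan and Zhou take the equality $\bigcap_k\Upsilon_k=\CP$ from Nie
\cite[Proposition 3.3]{Nie}, and it rests on Putinar's Positivstellensatz
\cite{Putinar}. They also use the degree bound of Nie and Schweighofer
\cite{NS} and conic strong duality. Later, Tacchi \cite{Tacchi} proved a
convergence theorem for generalized moment problems, again through Putinar's
theorem. That theorem can be obtained from the spectral theorem for commuting
operators, from P\'olya's theorem \cite{Schweighofer,Averkov}, or from pure
states and the Krein--Milman theorem \cite{BSS}. Sharp quantitative versions
have recently been given in \cite{ZG} and announced in \cite{TB}.

In this paper, we prove the theorem of Fan and Zhou directly from the
definition of the relaxations. We split a feasible moment functional into
finitely many pieces, using explicit squares that sum to one on the unit
sphere, and replace each piece by a point mass at its mean. The means are
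nonnegative vectors, because the constraints $x_j\ge0$ are linear. They need
not lie on the sphere, but \eqref{cpd} does not require that. So the result is
a CP matrix. The error is the total variance of the pieces, which is $O(1/k)$.
No Positivstellensatz, representing measure, separation theorem or duality
theorem is used.

The ingredients have well-known antecedents. The variance computation is the
one in Bernstein's proof of the Weierstrass theorem \cite{Bernstein}. A related
multinomial computation underlies the error bound of Bomze and de Klerk
\cite{BdK} for polyhedral approximations of $\COP$; there all monomials are
available as nonnegative multipliers, which is not the case here. Squares are
used as kernels on the sphere in \cite{Reznick,DW,FF}. Rounding a moment
functional after conditioning or reweighting it is a technique of
\cite{BRS,BKS}. Closest in spirit is the work of Pl\'avala \cite{Plavala} on
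the de Finetti hierarchy. He also conditions on repeated measurements with
Bernstein weights, and uses the fact that inequality constraints survive the
conditioning. His argument goes through an infinite de Finetti theorem and
martingale convergence. Our contribution is a finite computation of this kind
that applies to the cones $\Upsilon_k$ as they stand.

Section 2 recalls the cones and their relaxations, and section 3 states the
optimization problems. The proof is in section 4, and section 5 concludes.

\section{Preliminaries}

This section fixes the notation. In \cite{FZ}, symmetric matrices and quadratic
forms are encoded by vectors, and linear functionals by their moment sequences.
These encodings are linear isomorphisms, so we work with the matrices and
functionals themselves.

\subsection{The norm cone and the CP cone}
Below, $\|\cdot\|_p$ may be any norm on $\Sn$, and $\|\cdot\|_{p*}$ is its dual
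norm. The associated cones in $\Sn\times\R$ are
\[
\Kp=\{(Y,\gamma):\|Y\|_p\le\gamma\},\qquad
\Kp^*=\{(Z,\xi):\|Z\|_{p*}\le\xi\}.
\]
For a vector $v$ of numbers or polynomials, write $|v|^2=v^Tv$. Let
$\Delta=\{u\in\R^n_+:|u|^2=1\}$. The convex hull of $\{uu^T:u\in\Delta\}$ is a
compact set of matrices of trace one, and $\CP$ consists of the nonnegative
multiples of its elements. Hence $\CP$ is closed. For the same reason, it
coincides with the cone of matrices $\int_\Delta uu^T\,d\mu(u)$, $\mu\ge0$,
which is called $\mathcal R$ in \cite{FZ}.

\subsection{Semidefinite relaxations}
Let $x=(x_1,\ldots,x_n)^T$ be a vector of indeterminates, $\R[x]_d$ the space
of polynomials of degree at most $d$, and $h=|x|^2-1$. We write $f\equiv g$ if
$h$ divides $f-g$. Congruences and linear functionals are applied to vectors
and matrices entrywise.

For $k\ge1$, let $\Gamma_k$ be the closed cone of linear functionals
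$L:\R[x]_{2k}\to\R$ such that
\begin{align}
L(q^2)&\ge0 &&\text{for } q\in\R[x]_k,\label{sq}\\
L(x_jq^2)&\ge0 &&\text{for } q\in\R[x]_{k-1},\ j=1,\ldots,n,\label{pos}\\
L(hq^2)&=0 &&\text{for } q\in\R[x]_{k-1}.\label{sph}
\end{align}
These are the conditions on moment and localizing matrices in
\cite[(2.20)]{FZ}. The $k$-th relaxation of $\CP$ is
\[
\Upsilon_k=\{L(xx^T):L\in\Gamma_k\}.
\]
It contains $\CP$: for $X=\sum_i\rho_iu_iu_i^T$ with $\rho_i\ge0$ and
$u_i\in\Delta$, take $L(f)=\sum_i\rho_if(u_i)$.

On the dual side, $\Psi_k$ is the set of $S\in\Sn$ for which
\[
x^TSx=h\phi+\sigma_0+x_1\sigma_1+\cdots+x_n\sigma_n,
\]
where $\phi$ is a polynomial, the $\sigma_j$ are sums of squares, and every
summand has degree at most $2k$. It lies in $\COP$ and contains all positive
semidefinite matrices.

We need two standard properties of $L\in\Gamma_k$. Since
$4q_1q_2=(q_1+q_2)^2-(q_1-q_2)^2$, the squares in \eqref{sph} span
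$\R[x]_{2k-2}$. Therefore
\begin{equation}\label{cong}
L(f)=L(g)\quad\text{whenever } f,g\in\R[x]_{2k}\text{ and } f\equiv g.
\end{equation}
In particular, $L(x^{2\alpha})=\sum_jL(x_j^2x^{2\alpha})$ for every monomial
$x^\alpha$ of degree less than $k$, and all terms are nonnegative. By
induction, $L(x^{2\alpha})\le L(1)$ when $\deg x^\alpha\le k$. Applying
\eqref{sq} to $q=x^\alpha\pm x^\beta$, we see that all moments are bounded:
\begin{equation}\label{bound}
|L(x^{\alpha+\beta})|\le L(1)=\tr L(xx^T)
\qquad(\deg x^\alpha,\ \deg x^\beta\le k).
\end{equation}

\section{The linear optimization problem and its relaxations}

Let $\mathcal A\subseteq\Sn$ be the closed set defined by the $m$ linear
constraints in \eqref{cpa}. Then \eqref{cpa} is equivalent to
\[
(P):\qquad \vartheta_P=\min_{X,Y,\gamma}
\{\gamma:\ X\in\mathcal A,\ X-Y=C,\ (Y,\gamma)\in\Kp,\ X\in\CP\}.
\]
Its relaxation of order $k$ is
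\[
(P^k):\qquad
\begin{array}{cl}
\displaystyle\min_{X,Y,\gamma,L} & \gamma\\
\mbox{s.t.} & X\in\mathcal A,\quad X-Y=C,\quad (Y,\gamma)\in\Kp,\\
& X=L(xx^T),\quad L\in\Gamma_k,
\end{array}
\]
and the dual of the relaxation is
\[
(D^k):\qquad
\begin{array}{cl}
\displaystyle\max_{\lambda,S,Z} & b^T\lambda+C\bullet Z\\
\mbox{s.t.} & \sum_{i=1}^m\lambda_iA_i+S+Z=0,\\
& \lambda_i\ge0,\ i=m_e+1,\ldots,m,\\
& (S,(Z,1))\in\Psi_k\times\Kp^*.
\end{array}
\]
The dual $(D)$ of $(P)$ is the same problem with $\COP$ in place of $\Psi_k$.
Following \cite{FZ}, a feasible point of $(D^k)$ or $(D)$ is a \emph{relative
interior point} if $\lambda_i>0$ for all $i>m_e$ and $(S,(Z,1))$ is in the
interior of the respective product cone.

The algorithm of Fan and Zhou \cite[Algorithm 4.1]{FZ} computes a minimizer of
$(P^k)$ for $k=2,3,\ldots$. It also applies a rank test to each minimizer, in
order to recognize an exact solution. The test does not change the minimizers,
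and it plays no part in the convergence theorem.

\section{Convergence of the semidefinite algorithm}

We first show that the matrices in $\Upsilon_k$ are close to $\CP$, and then
deduce the theorem.

\subsection{Rounding to the CP cone}
The first lemma is the formula for the variance of a sample mean, for a
distribution whose probabilities are squares of polynomials.

\begin{lemma}\label{partition}
For every $d\ge1$ there are finitely many polynomials $w_\omega$, each the
square of an element of $\R[x]_d$, and points $a_\omega\in\R^n$, such that
\begin{equation}\label{var}
\sum_\omega w_\omega\equiv1,\qquad
\sum_\omega w_\omega\,|x-a_\omega|^2\equiv\frac{n-1}{d}.
\end{equation}
\end{lemma}

\begin{proof}
Let $V=\{\pm\sqrt n\,e_1,\ldots,\pm\sqrt n\,e_n\}$, where the $e_i$ are the
standard basis vectors. For $c\in V$, put
\[
w_c=\frac{(1+c^Tx)^2}{4n}.
\]
Pairing $c$ with $-c$ gives $\sum_cw_c=(1+|x|^2)/2$ and $\sum_cw_c\,c=x$. As
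$|x|^2\equiv1$ and $|c|^2=n$, it follows that
\begin{equation}\label{one}
\sum_cw_c\equiv1,\qquad \sum_cw_c\,(x-c)\equiv0,\qquad
\sum_cw_c\,|x-c|^2\equiv n-1.
\end{equation}
For $\omega=(c_1,\ldots,c_d)\in V^d$, put $w_\omega=w_{c_1}\cdots w_{c_d}$ and
$a_\omega=(c_1+\cdots+c_d)/d$. Then
$\sum_\omega w_\omega=(\sum_cw_c)^d\equiv1$, and
\[
\sum_\omega w_\omega\,|x-a_\omega|^2
=\frac1{d^2}\sum_{s,t=1}^d\ \sum_{c_1,\ldots,c_d\in V}
w_{c_1}\cdots w_{c_d}\,(x-c_s)^T(x-c_t).
\]
Sum over $c_1,\ldots,c_d$ one at a time and use \eqref{one}. The inner sum is
congruent to $0$ if $s\ne t$, and to $n-1$ if $s=t$. This proves \eqref{var}.
\end{proof}

\begin{lemma}\label{round}
Let $k\ge2$ and $X\in\Upsilon_k$. There is a matrix $B\in\CP$ such that
\[
X-B\succeq0\quad\text{and}\quad \tr(X-B)\le\frac{n-1}{k-1}\,\tr X.
\]
\end{lemma}

\begin{proof}
Write $X=L(xx^T)$ with $L\in\Gamma_k$, and apply Lemma \ref{partition} with
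$d=k-1$. All polynomials below then have degree at most $2k$. By \eqref{sq},
the bilinear form $(f,g)\mapsto L(w_\omega fg)$ is positive semidefinite on
$\R[x]_1$. So $\rho_\omega:=L(w_\omega)\ge0$, and by the Cauchy--Schwarz
inequality the vector $L(w_\omega x)$ vanishes if $\rho_\omega=0$. By
\eqref{pos}, this vector is entrywise nonnegative. Hence we can always write
\[
L(w_\omega x)=\rho_\omega u_\omega\quad\text{with } u_\omega\in\R^n_+ .
\]
Put
\[
B=\sum_\omega\rho_\omega u_\omega u_\omega^T\in\CP,\qquad
R_\omega=L(w_\omega xx^T)-\rho_\omega u_\omega u_\omega^T.
\]
By \eqref{var} and \eqref{cong}, $X-B=\sum_\omega R_\omega$. For any
$a\in\R^n$, expanding both sides shows that
\[
L\big(w_\omega(x-a)(x-a)^T\big)
=R_\omega+\rho_\omega(u_\omega-a)(u_\omega-a)^T .
\]
The left side is positive semidefinite by \eqref{sq}, so the choice
$a=u_\omega$ gives $R_\omega\succeq0$. The choice $a=a_\omega$ gives
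$\tr R_\omega\le L(w_\omega|x-a_\omega|^2)$. Summing over $\omega$, and using
\eqref{var} and \eqref{cong} again, we obtain $X-B\succeq0$ and
\[
\tr(X-B)\le\frac{n-1}{k-1}\,L(1)=\frac{n-1}{k-1}\,\tr X.\qedhere
\]
\end{proof}

\subsection{Convergence properties}
The following is \cite[Theorem 4.2]{FZ} in a slightly stronger form. There,
$(D)$ is also assumed to have a relative interior point, and (i) is asserted
only for large $k$.

\begin{theorem}\label{main}
Suppose that $(P)$ is feasible.
\begin{itemize}
\item[(i)] For every $k\ge1$, the problem $(D^k)$ has a relative interior
point, and $(P^k)$ has a minimizer $(X^k,Y^k,\gamma^k,L^k)$.
\item[(ii)] For any choice of these minimizers, the sequence
$\{(X^k,Y^k,\gamma^k)\}$ is bounded, all its accumulation points are minimizers
of $(P)$, and $\gamma^k$ converges to the minimum $\vartheta_P$ of \eqref{cpa}.
\end{itemize}
\end{theorem}

\begin{proof}
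(i) For $\epsilon>0$, the point
\[
\lambda=\epsilon(1,\ldots,1)^T,\qquad S=\epsilon I_n,\qquad
Z=-\epsilon\Big(I_n+\sum_{i=1}^mA_i\Big)
\]
satisfies the equation in $(D^k)$. The matrix $S$ is interior to the positive
semidefinite cone, hence to $\Psi_k$. For small $\epsilon$ we have
$\|Z\|_{p*}<1$, and then $(\lambda,S,Z)$ is a relative interior point.

Since $\CP\subseteq\Upsilon_k$, every feasible point of $(P)$ extends to a
feasible point of $(P^k)$. So the feasible points of $(P^k)$ with
$\gamma\le\vartheta_P+1$ form a nonempty closed set. On this set,
\begin{equation}\label{level}
\|X-C\|_p=\|Y\|_p\le\gamma\le\vartheta_P+1,
\end{equation}
and then $L$ is bounded too, by \eqref{bound}. The set is therefore compact.
Thus $(P^k)$ has a minimizer, and $\gamma^k\le\vartheta_P$.

(ii) The sequence is bounded, because \eqref{level} does not depend on $k$.
Lemma \ref{round} gives $B^k\in\CP$ such that $X^k-B^k$ is positive
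semidefinite with trace tending to zero. Hence $X^k-B^k\to0$.

Let $(X^*,Y^*,\gamma^*)$ be an accumulation point of
$\{(X^k,Y^k,\gamma^k)\}$. Then $X^*$ is the limit of a subsequence of
$\{B^k\}$, so it lies in the closed cone $\CP$. The other constraints of $(P)$
are closed and hold for every $k$, so $(X^*,Y^*,\gamma^*)$ is feasible for
$(P)$. As $\gamma^*\le\vartheta_P$, it is a minimizer and
$\gamma^*=\vartheta_P$. This holds for every accumulation point of a bounded
sequence, so $\gamma^k\to\vartheta_P$.
\end{proof}

\begin{remark}
Since $\Psi_k\subseteq\COP$, the point constructed in (i) is also a relative
interior point of $(D)$. The assumption on $(D)$ in \cite{FZ} therefore holds
for all data.
\end{remark}

\begin{remark}
The matrix $B^k$ comes with a CP-decomposition computed from $L^k$, whether or
not the rank test succeeds. It may violate the linear constraints. If there are
none, then it is feasible for \eqref{cpa}, and for the spectral and Frobenius
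norms Lemma \ref{round} yields
\[
\gamma^k\le\vartheta_P\le\|B^k-C\|_p\le\gamma^k+\frac{n-1}{k-1}\,\tr X^k
\qquad(k\ge2).
\]
We do not claim that the order $1/k$ is sharp. For minimizing a fixed
polynomial, the rate $O(k^{-4})$ is announced in \cite[Theorem 2.19]{TB}, under
a constraint qualification that the description of $\Delta$ satisfies.
\end{remark}

\section{Conclusions}
The convergence of the algorithm of Fan and Zhou follows from the identity
\eqref{var} and compactness in finite dimensions. The proof assumes only that
\eqref{cpa} is feasible, and it works for every norm on $\Sn$. It also turns
the solution of each relaxation of order $k\ge2$ into a nearby CP matrix, with
an explicit decomposition and an explicit error bound.

\end{document}
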